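# Error Growth in Schur–Wielandt Deflation and the Path of the Computed Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the residuals of inexact eigenpairs accumulate in the Schur–Wielandt deflation of a general matrix $A$, when the Schur vectors are added one at a time and kept orthonormal. Saad's bound involves one angle per step and can grow exponentially with the number $p$ of eigenvalues. We replace the angles by the distances between consecutive eigenvalues. If the shift is $\sigma$ and the singular values of all the matrices $(\lambda_j+\sigma)I-A$ lie in $[d,M]$, with $d>0$, then the backward error of the computed subspace is at most $(M/d)e^{L/d}$ times the Frobenius norm of the residuals. Here $L$ is the length of the path $\lambda_1,\dots,\lambda_p$. For small residuals, and points $\lambda_j+\sigma$ to the right of the numerical range, a similar bound holds for two interleaved paths, such as those formed by conjugate pairs. For three paths no such bound exists. Finally, if $\|A\|$ and all $|\lambda_j|$ are at most $\alpha$, then small residuals are amplified by a bounded factor, whatever the order of the eigenvalues, when $|\sigma|>3\alpha/\sqrt2$. This constant cannot be lowered.

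## 1. Introduction

### 1.1. Previous work on the stability of deflation

Wielandt's deflation [10] moves a known eigenvalue out of the way by a rank one update. In the variant introduced by Saad [7, 8], step $j$ computes an eigenpair $\lambda_j,y_j$ of
$$A_{j-1}=A-U_{j-1}\Sigma_{j-1}U_{j-1}^H ,$$
where $U_{j-1}$ holds the previous Schur vectors and $\Sigma_{j-1}$ is a diagonal matrix of shifts. Orthonormalizing $y_j$ against $U_{j-1}$ gives the next Schur vector. Any eigensolver may be used, and left eigenvectors are not needed.

The main stability result is Proposition 2.3 of [7]. Let $\eta_j$ be the residual of the $j$-th eigenpair, $\theta_j$ the angle between $y_j$ and the range of $U_{j-1}$, and $\rho_j$ the Frobenius norm of the residual of the partial Schur form. Then
$$\rho_j\le(1+\cot\theta_j)\rho_{j-1}+\frac{\|\eta_j\|}{\sin\theta_j}. \tag{1.1}$$
From this Saad concluded that the process is safe for small $p$, provided the angles are not small.

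The closest later work is that of Lin, Lu and Bai [4], on symmetric matrices deflated without orthogonalization. Their bounds have no exponential factor. They depend on the gap between computed and displaced eigenvalues and on the ratio of the shifts to that gap. The proof rests on the near orthogonality of the computed eigenvectors, which is lost for nonnormal matrices. Liao, Kim, Barnum and Kyrillidis [3] give forward error bounds for Hotelling's deflation of positive definite matrices, and these grow at least exponentially with $p$. Locking techniques [2, 9] control the residuals of the Schur vectors directly, but they must be built into the eigensolver. For the Schur–Wielandt process on general matrices we know of no published bound that removes the product of factors in (1.1).

### 1.2. Motivation

For a nonnormal matrix the angles stay away from $\pi/2$ even in an exact computation. Let $A$ be a nilpotent Jordan block and let all shifts equal 2. The exact vector $y_j$ is a multiple of $\sum_{k<j}2^{-k}e_{j-k}$, so $\cot\theta_j\ge1/2$ for $j\ge2$. Thus (1.1) allows an early error to be multiplied by at least $(3/2)^{p-1}$. Yet we will see that with this shift and $\lambda_j=0$, the backward error of the subspace never exceeds three times the norm of the residuals.

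A more careful use of the angles cannot explain this, as Section 3.1 shows. What is missing from (1.1) is that consecutive steps involve nearly the same resolvent of $A$.

### 1.3. Overview of results

Write $\varepsilon$ for the Frobenius norm of $[\eta_1,\dots,\eta_p]$ and $\omega(A)$ for the largest eigenvalue of $(A+A^H)/2$. We summarize the results for a common shift $\sigma$. The upper bounds in the first three items also hold, in a suitable form, for distinct shifts.

- Theorem 2.1 gives a recurrence in which $\cot\theta_j$ is replaced by $|\lambda_j-\lambda_{j-1}|/d_j$, where $d_j$ is the smallest singular value of $(\lambda_j+\sigma)I-A$. It bounds the backward error of the computed subspace and assumes only that $d_j>0$.
- If $\sigma$ is real, the $\lambda_j$ are real and nonincreasing, and $\lambda_p+\sigma>\omega(A)$, this backward error is at most
$$\frac{\|(\lambda_p+\sigma)I-A\|}{\lambda_p+\sigma-\omega(A)}\,\varepsilon .$$
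The factor is asymptotically attained (Corollary 2.2 and Section 3.1).
- For $\varepsilon$ below an explicit level, Theorem 2.4 bounds $\rho_p$ itself. It also covers two interleaved paths, if the points $\lambda_j+\sigma$ lie to the right of the numerical range. With three paths the amplification can be exponential in $p$, even when a rightmost eigenvalue is taken at every step (Theorem 3.3).
- If $\|A\|\le\alpha$, $|\lambda_j|\le\alpha$ and $|\sigma|>3\alpha/\sqrt2$, then $\rho_p/\varepsilon$ is bounded for small $\varepsilon$, in any order and independently of $p$ (Theorem 2.4). For every nonzero shift of modulus below $3\alpha/\sqrt2$, exponential growth can occur (Theorem 3.4).

We use the error model of [7, Section 2.3]. The basis is exactly orthonormal, all other errors are included in the $\eta_j$, and one possibly complex vector is added per step. The real arithmetic variant with $2\times2$ blocks is not analysed.

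## 2. Error analysis of the deflation process

### 2.1. Basic relations

Let $A$ be a complex $N\times N$ matrix, and let $\|\cdot\|$ denote the 2-norm. A *run* of length $p$ consists of nonzero shifts $\sigma_j$, scalars $\lambda_j$ and linearly independent unit vectors $y_j$, for $j=1,\dots,p$. The process never uses $\sigma_p$, so it may be chosen freely. Write
$$[y_1,\dots,y_j]=U_jB_j,$$
where $U_j=[u_1,\dots,u_j]$ is orthonormal and $B_j$ is upper triangular. The columns of $B_j$ have norm one, and its diagonal entries are $\beta_i=\sin\theta_i>0$, with $\beta_1=1$. Put
$$\eta_j=A_{j-1}y_j-\lambda_jy_j,\qquad E_j=[\eta_1,\dots,\eta_j],\qquad Z_j=E_jB_j^{-1},\qquad P_j=U_jU_j^H .$$
We measure the errors by
$$\varepsilon=\|E_p\|_F,\qquad \rho_j=\|Z_j\|_F,\qquad \gamma_j=\|(I-P_j)AU_j\|_F .$$

Let $K$ be any matrix with $KU_p=AU_p-U_p\Sigma_p$. For a common shift we always take $K=A-\sigma I$. Since $Ky_j=A_{j-1}y_j-\sigma_j\beta_ju_j$, we have
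$$(\lambda_jI-K)y_j=\sigma_j\beta_ju_j-\eta_j. \tag{2.1}$$
This has the form of an inexact rational Krylov step [6] with pole $\lambda_j$.

Let $\Lambda_j$ and $D_j$ be the diagonal matrices of the $\lambda_i$ and the $\beta_i$, $i\le j$, and define
$$T_j=(B_j\Lambda_j-\Sigma_jD_j)B_j^{-1},\qquad C_j=T_j+\Sigma_j .$$
Both matrices are upper triangular, $C_j$ has diagonal $\lambda_1,\dots,\lambda_j$, and $T_j$ is the leading block of $T_p$. Collecting the relations (2.1) gives
$$KU_j=U_jT_j+Z_j,\qquad AU_j=U_jC_j+Z_j, \tag{2.2}$$
and the $i$-th column $b_i$ of $B_j$ satisfies
$$(\lambda_iI-T_j)b_i=\sigma_i\beta_ie_i. \tag{2.3}$$
Our formula for $C_j$ differs from the one printed in [7, (2.10)], but $Z_j$ is the same.

As in [1, 7], residuals translate into backward errors. The pair $U_p,C_p$ is an exact partial Schur form of $A-Z_pU_p^H$, a matrix at Frobenius distance $\rho_p$ from $A$. The number $\gamma_p\le\rho_p$ is the Frobenius norm of the smallest perturbation that makes the range of $U_p$ invariant. It is the backward error after the final Galerkin projection recommended in [7].

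The last column of $Z_j$ has norm at most $(\|\eta_j\|+\rho_{j-1}\cos\theta_j)/\sin\theta_j$. Squaring and adding $\rho_{j-1}^2$ gives a slightly sharper form of (1.1):
$$\rho_j\le(\rho_{j-1}+\|\eta_j\|)/\beta_j,\qquad\rho_0=0. \tag{2.4}$$

### 2.2. A recurrence without angles

A subspace is invariant exactly when it coincides with its image under a nonsingular $\lambda I-K$. We follow the distance between these two subspaces, letting $\lambda$ move with the computed eigenvalue. The *length* of a sequence will mean the sum of the distances between its consecutive terms.

**Theorem 2.1.** *Let $d_j>0$ be a lower bound for the smallest singular value of $\lambda_jI-K$. Define $\phi_1=\|\eta_1\|/d_1$ and*
$$\phi_j^2=\Big(1+\frac{|\lambda_j-\lambda_{j-1}|}{d_j}\Big)^2\phi_{j-1}^2+\frac{\|\eta_j\|^2}{d_j^2},\qquad j\ge2. \tag{2.5}$$
*Then $\gamma_j\le\|(\lambda_jI-K)U_j\|\,\phi_j$ for all $j$. In particular, if all $d_j\ge d>0$, if $\|\lambda_pI-K\|\le M$, and if $\lambda_1,\dots,\lambda_p$ has length $L$, then*
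$$\gamma_p\le\frac Md\,e^{L/d}\,\varepsilon. \tag{2.6}$$

*Proof.* Put $G_k=\lambda_kI-K$. Let $Q_{jk}$ be the orthogonal projector onto the range of $G_kU_j$, and set
$$\psi_{jk}^2=\|(I-Q_{jk})U_j\|_F^2=\sum_{i\le j}\operatorname{dist}(u_i,\operatorname{range}G_kU_j)^2 .$$
Both $P_j$ and $Q_{jk}$ have rank $j$, so
$$\psi_{jk}^2=j-\operatorname{tr}(P_jQ_{jk})=\|(I-P_j)Q_{jk}\|_F^2 .$$
Let $H_{jk}=U_j^HG_k^HG_kU_j$ and $S_j=(I-P_j)AU_j$. The columns of $G_kU_jH_{jk}^{-1/2}$ are an orthonormal basis of the range of $Q_{jk}$, and $(I-P_j)G_kU_j=-S_j$. Therefore
$$\psi_{jk}^2=\operatorname{tr}\big(S_jH_{jk}^{-1}S_j^H\big). \tag{2.7}$$

We first move the pole. With $m_j=1+|\lambda_j-\lambda_{j-1}|/d_j$ we have $\|G_{j-1}x\|\le m_j\|G_jx\|$ for every $x$. Hence $H_{j-1,j-1}\preceq m_j^2H_{j-1,j}$. Inverting this inequality and using (2.7) gives
$$\psi_{j-1,j}\le m_j\,\psi_{j-1,j-1}.$$

Next we enlarge the subspace. This does not increase the distances of $u_1,\dots,u_{j-1}$. The distance from $u_j$ to the range of $G_jU_j$ is at most the sine of the angle between $u_j$ and $G_jy_j$. By (2.1), that sine is at most $\|\eta_j\|/\|G_jy_j\|\le\|\eta_j\|/d_j$. Consequently
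$$\psi_{jj}^2\le\psi_{j-1,j}^2+\|\eta_j\|^2/d_j^2,$$
where the first term on the right is absent for $j=1$.

By induction, $\psi_{jj}\le\phi_j$. Since $H_{jj}\preceq\|G_jU_j\|^2I$, formula (2.7) yields $\gamma_j=\|S_j\|_F\le\|G_jU_j\|\phi_j$. Finally, (2.6) follows from $\prod m_j\le e^{L/d}$. ∎

The theorem does not require small residuals, distinct eigenvalues or a diagonalizable matrix. When the eigenvalues are found from right to left, the horizontal part of the path costs nothing.

**Corollary 2.2.** *Suppose that the shifts are real with $\sigma_j\ge\sigma$, that $\operatorname{Re}\lambda_1\ge\dots\ge\operatorname{Re}\lambda_p$, and that*
$$d=\operatorname{Re}\lambda_p+\sigma-\omega(A)>0 .$$
*Let $K=A-\sigma I-U_p(\Sigma_p-\sigma I)U_p^H$, and let $V$ be the length of the sequence $\operatorname{Im}\lambda_1,\dots,\operatorname{Im}\lambda_p$. Then*
$$\gamma_p\le\frac{\|\lambda_pI-K\|}{d}\,e^{V/d}\,\varepsilon. \tag{2.8}$$
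*If the $\lambda_j$ are real, the exponential factor equals one.*

*Proof.* We have $\omega(K)\le\omega(A)-\sigma$, so we may take $d_j=\operatorname{Re}\lambda_j+\sigma-\omega(A)\ge d$. With $v_j=|\operatorname{Im}(\lambda_j-\lambda_{j-1})|$,
$$1+\frac{|\lambda_j-\lambda_{j-1}|}{d_j}\le\frac{d_{j-1}+v_j}{d_j}\le\frac{d_{j-1}}{d_j}e^{v_j/d}.$$
Thus $(d_j\phi_j)^2\le e^{2v_j/d}(d_{j-1}\phi_{j-1})^2+\|\eta_j\|^2$, and $d\,\phi_p\le e^{V/d}\varepsilon$. ∎

For the Jordan block of Section 1.2 this gives $\gamma_p\le3\varepsilon$. For Hermitian $A$, a common shift, and $\lambda_1$ equal to the largest eigenvalue, $d$ is the gap between computed and displaced eigenvalues, as in [4].

The recurrence (2.5) is not always smaller than (1.1). The angles may do better for a nearly normal matrix with scattered eigenvalues. Both bounds are valid, so one can use the smaller.

### 2.3. Two interleaved paths, and arbitrary order

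If a real matrix delivers its eigenvalues as $\lambda,\bar\lambda,\lambda',\bar\lambda',\dots$, the path crosses the real axis again and again, and $L$ may grow in proportion to $p$. We would like to count only the lengths of the upper and lower paths. We would also like a bound that ignores the order altogether.

Consider the following conditions on a square matrix $X$. Each is required for all $j\le p$, with $d,\alpha>0$.

**(H1)** The singular values of $\lambda_jI-X$ lie in $[d,M]$, and $\lambda_1,\dots,\lambda_p$ has length at most $L$.

**(H2)** $\operatorname{Re}\lambda_j\ge\omega(X)+d$ and $\|\lambda_jI-X\|\le M$. Moreover, $\lambda_1,\dots,\lambda_p$ can be split into two subsequences whose lengths add up to at most $L$.

**(H3)** The shifts all equal $\sigma$, and $\|X+\sigma I\|\le\alpha$, $\ |\lambda_j|\le\alpha$, $\ |\sigma|>3\alpha/\sqrt2$.

The corresponding constants are
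$$\Gamma_1=\frac Md e^{L/d},\qquad \Gamma_2=\Big(\frac Md\Big)^2e^{L/d},\qquad \Gamma_3=\frac{1+a}{(1-a)(1-2a^2)},$$
where $a\in(0,1/\sqrt2)$ solves $a+1/a=|\sigma|/\alpha$. For example, $|\sigma|=5\alpha/2$ gives $\Gamma_3=6$.

**Proposition 2.3.** *If $T_p$ satisfies* (H$k$), *then $\|B_p^{-1}\|\le\Gamma_k$.*

*Proof.* Put $\kappa_j=\sigma_j\beta_j$. For the first two cases, fix a row vector $z$, let $z^{(j)}$ consist of its first $j$ entries, and put $\xi=zB_p$. We must show that $\|z\|\le\Gamma_k\|\xi\|$. In both cases the singular values of $\lambda_jI-T_p$ are at least $d$. The same is true of its leading blocks, because $T_p$ is triangular. By (2.3),
$$z^{(j)}(\lambda_jI-T_j)^{-1}e_j=\xi_j/\kappa_j,\qquad|\kappa_j|\ge d. \tag{2.9}$$

*Case (H1).* Let $w_j=z^{(j)}(\lambda_jI-T_j)^{-1}$. Its last entry is given by (2.9), and its first $j-1$ entries form the vector
$$w_{j-1}\big[I+(\lambda_{j-1}-\lambda_j)(\lambda_jI-T_{j-1})^{-1}\big].$$
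Hence
$$\|w_j\|^2\le\big(1+|\lambda_j-\lambda_{j-1}|/d\big)^2\|w_{j-1}\|^2+|\xi_j|^2/d^2 .$$
It follows that $\|z\|\le M\|w_p\|\le\Gamma_1\|\xi\|$.

*Case (H2).* If one subsequence is empty, the previous case applies. Otherwise, translate $T_p$ and the $\lambda_j$ by the same scalar so that $\omega(T_p)\le0$ and $\operatorname{Re}\lambda_j\ge d$. This preserves (2.9). Let $t=d/2$. On row vectors with $j$ entries define a norm by
$$|w|_j^2=\operatorname{Re}\,w(tI-T_j)w^H\ \ge\ t\|w\|^2 .$$
If $\operatorname{Re}\lambda\ge d$ and $x=w(\lambda I-T_j)^{-1}$, then
$$|x|_j^2=\operatorname{Re}\,wx^H-(\operatorname{Re}\lambda-t)\|x\|^2\le\frac{\|w\|^2}{4t}\le\frac{|w|_j^2}{d^2}. \tag{2.10}$$

Let $\lambda_j^-$ be the predecessor of $\lambda_j$ in its own subsequence, or $\lambda_j$ itself if there is none. Let $\nu_j$ be the latest term of the other subsequence before step $j$, or its first term if none has yet occurred. Put
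$$q_j(\zeta)=(\lambda_j-\zeta)(\nu_j-\zeta),\qquad w_j=z^{(j)}q_j(T_j)^{-1}=(w',\chi),$$
where $\chi$ is a scalar. For $j\ge2$ we have $q_{j-1}(\zeta)=(\lambda_j^--\zeta)(\nu_j-\zeta)$, and therefore
$$w'=w_{j-1}+(\lambda_j^--\lambda_j)\,w_{j-1}(\lambda_jI-T_{j-1})^{-1}.$$
By (2.10),
$$|w'|_{j-1}\le\big(1+|\lambda_j-\lambda_j^-|/d\big)\,|w_{j-1}|_{j-1}.$$

Relation (2.9) says that the last entry of $w_j(\nu_jI-T_j)$ is $\xi_j/\kappa_j$. Thus
$$w_j(tI-T_j)=\big(w'(tI-T_{j-1}),\ \xi_j/\kappa_j-(\nu_j-t)\chi\big).$$
Multiplying by $w_j^H$ and taking real parts,
$$|w_j|_j^2\le|w'|_{j-1}^2+\frac{|\xi_j||\chi|}{d}-t|\chi|^2\le|w'|_{j-1}^2+\frac{|\xi_j|^2}{4td^2}.$$
Since $\sum_j|\lambda_j-\lambda_j^-|\le L$, we obtain $t\|w_p\|^2\le e^{2L/d}\|\xi\|^2/(4td^2)$. This means $\|w_p\|\le e^{L/d}\|\xi\|/d^2$, and so $\|z\|\le M^2\|w_p\|\le\Gamma_2\|\xi\|$.

*Case (H3).* Multiplying $T_p$, $\sigma$ and the $\lambda_j$ by one complex scalar, we may assume $\alpha=1$ and $\sigma=a+1/a$. Let $C=T_p+\sigma I$, and define
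$$\Phi=(C-aI)(I-aC)^{-1},\qquad\zeta_j=-a^2\,\frac{a+\lambda_j}{1+a\lambda_j}. \tag{2.11}$$
Then $|\zeta_j|\le a^2$. Also $\|\Phi\|\le1$, by the classical identity
$$\|(C-aI)x\|^2-\|(I-aC)x\|^2=(1-a^2)(\|Cx\|^2-\|x\|^2).$$
A direct calculation gives $a+\zeta_j=a(1-a^2)/(1+a\lambda_j)\ne0$ and $1+a\zeta_j=(a+\zeta_j)(\sigma+\lambda_j)$. Hence
$$(I-\zeta_j\Phi)(I-aC)=(a+\zeta_j)\big((\sigma+\lambda_j)I-C\big). \tag{2.12}$$
By (2.3), $b_j=\tau_j(I-aC)^{-1}(I-\zeta_j\Phi)^{-1}e_j$ for some scalar $\tau_j$. Since $\|b_j\|=1$, we have $|\tau_j|\ge(1-a)(1-a^2)$. In matrix form,
$$B_p=(I-aC)^{-1}W\operatorname{diag}(\tau_j),\qquad W=\sum_{k\ge0}\Phi^k\operatorname{diag}(\zeta_j)^k. \tag{2.13}$$
Now $\|W-I\|\le a^2/(1-a^2)<1$, so $\|W^{-1}\|\le(1-a^2)/(1-2a^2)$. Together with $\|I-aC\|\le1+a$, this gives $\|B_p^{-1}\|\le\Gamma_3$. ∎

Proposition 2.3 concerns the computed matrix $T_p$. We now transfer the hypotheses to $K$, which for a common shift is known before the run begins. Let $\bar\sigma=\max|\sigma_j|$, and in case (H3) put $d=|\sigma|-2\alpha$.

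**Theorem 2.4.** *Suppose that $K$ satisfies* (H$k$), *for $k=1$, $2$ or $3$. Fix $0<\delta<d$, and if $k=3$ take $\delta$ so small that $|\sigma|>3(\alpha+\delta)/\sqrt2$. Let $\Gamma$ be the constant $\Gamma_k$ evaluated at $d-\delta$ and $M+\delta$ if $k\le2$, and at $\alpha+\delta$ if $k=3$. If*
$$\varepsilon\le\frac{\delta\,d}{(\Gamma+1)\bar\sigma+\delta}, \tag{2.14}$$
*then $\gamma_p\le\rho_p\le\Gamma\varepsilon$.*

*Proof.* In all three cases the singular values of $\lambda_jI-K$ are at least $d$. So (2.1) gives $\beta_j\ge(d-\varepsilon)/\bar\sigma$, and this is positive by (2.14).

Assume inductively that $\rho_{j-1}\le\Gamma\varepsilon$. By (2.4) and (2.14),
$$\rho_j\le\frac{(\Gamma+1)\bar\sigma\,\varepsilon}{d-\varepsilon}\le\delta .$$
From (2.2) we have
$$U_j(\lambda I-T_j)=(\lambda I-K)U_j+Z_j,\qquad T_j=U_j^HKU_j-U_j^HZ_j .$$
Since $\|Z_j\|\le\delta$, the matrix $T_j$ satisfies (H$k$) for the first $j$ steps, with the constants modified as in the statement. Proposition 2.3 gives $\|B_j^{-1}\|\le\Gamma$, and therefore $\rho_j\le\Gamma\varepsilon$. ∎

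Neither $\Gamma$ nor the level (2.14) involves $p$ or $N$. The requirement $|\lambda_j|\le\alpha$ in (H3) rules out, in particular, that the eigensolver returns a displaced eigenvalue.

## 3. Sharpness of the bounds

### 3.1. The test matrices

All examples in this section have a common shift and come from one construction.

**Lemma 3.1.** *Let $C$ be a $p\times p$ upper triangular matrix with diagonal $\lambda_1,\dots,\lambda_p$, and suppose that no $\sigma+\lambda_j$ is an eigenvalue of $C$. Let $B$ have the columns $((\sigma+\lambda_j)I-C)^{-1}e_j$, scaled to have norm one and positive $j$-th entry. For a row vector $z$ and a scalar $c$, put*
$$A=\begin{pmatrix}C&0\\ z&c\end{pmatrix}.$$
*Then $A$ has a run with shift $\sigma$ and eigenvalues $\lambda_j$ for which*
$$B_p=B,\qquad E_p=e_{p+1}zB,\qquad\gamma_p=\rho_p=\|z\| .$$
*The eigenvalues of $A_{j-1}$ are $\lambda_1-\sigma,\dots,\lambda_{j-1}-\sigma,\lambda_j,\dots,\lambda_p$ and $c$. A vector $z$ of any prescribed norm can be chosen so that $\gamma_p=\|B^{-1}\|\varepsilon$.*

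*Proof.* Take $y_j=(b_j^T,0)^T$, so that $u_j=e_j$. Comparing $j$-th entries shows that $((\sigma+\lambda_j)I-C)b_j=\sigma\beta_je_j$. Equivalently, $Cb_j-\sigma(b_j-\beta_je_j)=\lambda_jb_j$. Hence $\eta_j=(zb_j)e_{p+1}$, and the formulas follow. The eigenvalues are read off from the block triangular form of $A_{j-1}$. For the last assertion, take $z^H$ to be a left singular vector for the smallest singular value of $B$, suitably scaled. ∎

*Angles alone do not suffice.* Prescribe $\theta_2,\dots,\theta_p\in(0,\pi/2]$. Build $B$ column by column. With $r_j=e_1^TB_j^{-1}$, let the part of $b_j$ above the diagonal be $\cos\theta_j\,r_{j-1}^H/\|r_{j-1}\|$, and let $\beta_j=\sin\theta_j$. Then $\|r_j\|=\|r_{j-1}\|/\sin\theta_j$.

This $B$ arises in Lemma 3.1 from $C=\sigma(I-D_pB^{-1})$. If $z$ is a multiple of $r_p$, only $\eta_1$ is nonzero, and $\gamma_p=\|\eta_1\|/\prod\sin\theta_j$. So every bound that uses only the angles and the residual norms must contain this product.

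*The factor in (2.8) is asymptotically attained.* Take $\sigma=1$ and $c=0$. Let $C$ have all entries above the diagonal equal to $-\kappa/p$, with $\kappa>0$, and all other entries zero. Then $\lambda_j=0$ and $\omega(C)=\kappa/(2p)$. Moreover $B^{-1}=D_p^{-1}(I-C)$, so $\|B^{-1}\|\ge\|I-C\|$.

As $\|z\|\to0$, the factor in (2.8) tends to $\|I-C\|/(1-\kappa/(2p))$. Its ratio to the actual amplification $\|B^{-1}\|$ therefore tends to one as $p\to\infty$. Since $\|I-C\|\ge1+\kappa(p-1)/(2p)$, this happens for arbitrarily large values of the factor.

### 3.2. From a singular matrix to exponential growth

The next lemma turns a small configuration, which need not be triangular, into a family of unstable runs. It uses the known fact that a zero of the symbol inside the unit disc makes triangular Toeplitz matrices exponentially ill-conditioned; see [5].

**Lemma 3.2.** *Let $C_0$ be an $n\times n$ matrix with $\|C_0\|<1$, and let $|\mu_k|<1<|\sigma+\mu_k|$ for $k=1,\dots,n$. Suppose that the vectors $((\sigma+\mu_k)I-C_0)^{-1}e_k$ are linearly dependent. Then there are $r,\vartheta\in(0,1)$ and $c_0>0$ with the following property. For each $m$ there is a matrix $A$ with $\|A\|\le1$ and a run of length $p=mn$, with shift $\sigma$ and eigenvalues $\mu_1,\dots,\mu_n$ repeated cyclically, such that*
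$$\varepsilon\le c_0\vartheta^m,\qquad\gamma_p=1-r. \tag{3.1}$$
*The matrix $A$ is as in Lemma 3.1, with $c=-r$ and $r>\max|\mu_k|$.*

*Proof.* Let $\Lambda=\operatorname{diag}(\mu_k)$, and choose $r<1$ larger than $\|\Lambda\|$ and $\|C_0\|$. The linear dependence implies $C_0\ne\Lambda$. So the set of complex $t$ with $\|\Lambda+t(C_0-\Lambda)\|<r$ is bounded, open and convex, and it contains $0$ and $1$. By the Riemann mapping theorem there is an analytic map $f$ of the unit disc onto this set with $f(0)=0$ and $f(\vartheta)=1$, for some $\vartheta\in(0,1)$.

Put $\hat C(\zeta)=\Lambda+f(\zeta)(C_0-\Lambda)$, and let $\hat X(\zeta)$ have the columns $((\sigma+\mu_k)I-\hat C(\zeta))^{-1}e_k$. On the disc, $\|\hat C\|\le r$ and $\|\hat X\|\le\sqrt n/(1-r)$. Also $\hat X(\vartheta)g=0$ for some unit vector $g$.

For a bounded analytic matrix function $G=\sum G_i\zeta^i$, let $\mathcal T_m(G)$ be the block upper triangular Toeplitz matrix with first block row $G_0,\dots,G_{m-1}$. The map $\mathcal T_m$ is multiplicative, and $\|\mathcal T_m(G)\|\le\sup\|G\|$, also for $m=\infty$. Hence $C=\mathcal T_m(\hat C)$ is upper triangular, has the required diagonal, and satisfies $\|C\|\le r$. Moreover $X=\mathcal T_m(\hat X)$ has the columns $((\sigma+\lambda_j)I-C)^{-1}e_j$.

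The operator $\mathcal T_\infty(\hat X)$ annihilates the sequence $(g,\vartheta g,\vartheta^2g,\dots)$. Let $v$ consist of its first $m$ blocks. Bounding the contribution of the remaining blocks gives
$$\|Xv\|\le\frac{\sqrt n}{1-r}\,\frac{\vartheta^m}{\sqrt{1-\vartheta^2}},\qquad\|v\|\ge1 .$$
The diagonal entries of $X$ equal $1/\sigma$, so its columns have norm at least $1/|\sigma|$. Therefore $\|B^{-1}\|\ge\|X^{-1}\|/|\sigma|$. Apply Lemma 3.1 with $c=-r$ and $\|z\|=1-r$. Then $\|A\|\le1$, and (3.1) holds with $c_0=|\sigma|\sqrt{n/(1-\vartheta^2)}$. ∎

### 3.3. Three interleaved paths

**Theorem 3.3.** *For each $0<\sigma\le2$ there are $d>0$ and three points $\mu_1,\mu_2,\mu_3$ of the unit disc with the following property. For every $m$ there is a matrix with $\|A\|\le1$ and a run of length $3m$ with shift $\sigma$, cycling through these points, such that:*

- *each $\lambda_j$ is an exact eigenvalue of $A_{j-1}$ of largest real part;*
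- *$\operatorname{Re}\lambda_j+\sigma\ge\omega(A)+d$;*
- *(3.1) holds with constants independent of $m$.*

*Proof.* Define a $3\times3$ matrix $F$ on the basis $g=(1,3,1)^T$, $h=(2,-1,2)^T$, $f=(1,0,-1)^T$ by
$$Fg=(-2-i,\,1,\,-2+i)^T,\qquad Fh=(0,3,0)^T,\qquad Ff=-f-\tfrac i7(1,4,1)^T .$$
Then
$$[g,h,f]^HF\,[g,h,f]=\begin{pmatrix}-1&9&-2i\\-9&-3&0\\-2i&0&-2\end{pmatrix}.$$
The Hermitian part of this matrix is $\operatorname{diag}(-1,-3,-2)$, so $\omega(F)<0$. Furthermore,
$$(iI-F)(h-ig)=2e_1,\qquad-Fh=-3e_2,\qquad(-iI-F)(h+ig)=2e_3 .$$
With $(\nu_1,\nu_2,\nu_3)=(i,0,-i)$, the three vectors $(\nu_kI-F)^{-1}e_k$ thus lie in the span of $g$ and $h$, and are linearly dependent.

Choose $0<s<-\omega(F)$, and for $t>0$ put
$$C_0=I+t(F+sI),\qquad\mu_k=1-\sigma+t(\nu_k+s).$$
Then $(\sigma+\mu_k)I-C_0=t(\nu_kI-F)$ and $\operatorname{Re}(\sigma+\mu_k)=1+ts$. For small $t$ we have $\|C_0\|<1$, because $\omega(F+sI)<0$. We also have $|\mu_k|<1$ for small $t$. This is clear if $\sigma<2$, and for $\sigma=2$ it follows from $|\mu_k|^2=1-2ts+O(t^2)$.

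Now apply Lemma 3.2 and take $d=ts$. The $\mu_k$ have equal real parts. The other eigenvalues of $A_{j-1}$, namely the displaced ones and $-r$, lie strictly to their left. ∎

In these runs $d$ and $M$ are fixed, and each of the three subsequences has length zero. Thus (H2) cannot be extended to three paths. The whole sequence has length at most $4tm$, so the exponential dependence on $L/d$ in (2.6) cannot be replaced by a subexponential one.

The instability is caused by the order. For the same matrix and shift, any run that takes first all copies of $\mu_1$, then of $\mu_2$, then of $\mu_3$ has $L=2t$. Theorem 2.1 then bounds its amplification independently of $m$.

### 3.4. The critical shift

**Theorem 3.4.** *Let $0<|\sigma|<3/\sqrt2$. There is an integer $n$ such that, for every $m$, some matrix with $\|A\|\le1$ has a run of length $mn$ with shift $\sigma$ and $|\lambda_j|<1<|\sigma+\lambda_j|$ that satisfies (3.1). The constants do not depend on $m$.*

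*Proof.* Multiplying by a scalar of modulus one, we may assume $\sigma>0$. Theorem 3.3 covers $\sigma\le2$. Otherwise $\sigma=a+1/a$ with $1/2<a^2<1$. Since $\sum_{k\ge1}a^{2k}>1$, we can choose $n$ and $s\in(0,1)$ such that
$$\sum_{k=1}^{n-1}(sa)^{2k}=1 .$$

Let $\zeta_k=sa^2e^{2\pi ik/n}$ for $k=1,\dots,n$. Let $f_0,\dots,f_{n-1}$ be the orthonormal Fourier basis, so that $\operatorname{diag}(\zeta_k)f_l=sa^2f_{l+1}$, with indices modulo $n$. Define $\Phi$ by
$$\Phi f_0=0,\qquad\Phi f_1=-sf_0,\qquad\Phi f_l=sf_{l-1}\quad(2\le l<n).$$
Then $\|\Phi\|=s$ and $\Phi^n=0$. The matrix $W$ formed as in (2.13) satisfies
$$Wf_0=\Big(1-\sum_{k=1}^{n-1}(sa)^{2k}\Big)f_0=0 .$$
Hence its columns $(I-\zeta_k\Phi)^{-1}e_k$ are linearly dependent.

Solve (2.11) for $C$ and the $\lambda_k$, and call the solutions $C_0$ and $\mu_k$. Since $s<1$, we have $\|C_0\|<1$ and $|\mu_k|<1$. Since $\sigma>2$, we have $|\sigma+\mu_k|>1$. Identity (2.12) does not use triangularity, and it shows that the vectors $((\sigma+\mu_k)I-C_0)^{-1}e_k$ are linearly dependent. Lemma 3.2 completes the proof. ∎

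## 4. Summary and Conclusion

When the points $\lambda_j+\sigma$ keep a fixed distance from the pseudospectrum of $A$, in the sense that $d_j\ge d$, the error growth in Schur–Wielandt deflation is controlled by the length of the path of the computed eigenvalues, and not by their number. For small residuals and points to the right of the numerical range, two interleaved paths are also harmless, but three can give exponential growth. For small residuals and $\|A\|,|\lambda_j|\le\alpha$, a common shift with $|\sigma|>3\alpha/\sqrt2$ makes every order stable, and no smaller constant does.

The examples for $2<\sigma<3/\sqrt2$ do not take the eigenvalues from right to left. For that particular order, our results show that $\sigma=2\alpha$ is not enough and that any $\sigma>3\alpha/\sqrt2\approx2.12\alpha$ is. We have not determined the exact threshold between these values.
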